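# Online Resource Allocation with Random Consumption Vectors: Regret under Curved Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation when each request consumes a random vector of resources and the fluid relaxation may be degenerate. For finitely many consumption directions, Zhang (2026) showed that a cutoff-mass exponent $p$ gives regret $T^{1/2-1/(2p)}$ up to logarithmic factors, and left general vectors open. We show that general vectors bring a second source of regret: curvature of the set of optimal dual prices.

Suppose that capacity is within $O(\sqrt T)$ of a fixed positive vector times $T$. One late re-solve then gives $o(\sqrt T)$ regret for every bounded distribution. With mass exponent $p$, a policy with $O(\log\log T)$ re-solves has regret $O(T^{1/2-1/(2p+2)})$. Curvature makes this order unavoidable, and we determine the exact leading constant of the optimal regret. In particular, linear cutoff mass can cost $\Theta(T^{1/4})$. No $o(\sqrt T)$ bound holds uniformly over capacities. If the reward and two consumptions are independent and uniform on $[1,2]$, the optimal regret at capacities $\frac32T-T^{5/8}$ is $\Theta(\sqrt T)$.

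## 1 Introduction

A seller with fixed stocks of several resources faces $T$ requests, one at a time. Each offers a reward for a bundle of resources and must be answered at once. Regret is the expected reward lost relative to a planner who sees all requests in advance. For independent and identically distributed requests, following a solution of the fluid relaxation gives regret $O(\sqrt T)$. Much of the literature asks when this can be improved, and by how much.

The question is hardest when the fluid relaxation has many optimal dual prices, as it typically does when capacity is chosen to match expected demand. The known results for this case allow only finitely many consumption directions. This paper removes that restriction and finds that the answer changes.

### 1.1 Literature review

With finitely many request types, Reiman and Wang (2008) obtain $o(\sqrt T)$ regret from a single re-solve. Constant regret is attainable under non-degeneracy (Jasin and Kumar, 2012) and also without it (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021).

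For continuous distributions, logarithmic or nearly logarithmic bounds are due to Lueker (1998), Li and Ye (2022), Bray (2024), and Chen and Wang (2025). Their assumptions make the fluid price unique. Gao et al. (2025) beat $\sqrt T$ with first-order methods under a Hölder growth condition on the dual, again when the price is unique.

Besbes et al. (2024) and Jiang et al. (2025) allow non-unique prices when consumption has finite support. The closest work is Zhang (2026), where consumption is a random size times one of finitely many vectors. If a ratio band of width $\ell$ carries resource mass at least of order $\ell^p$, with $p\ge1$, a simulation-based policy has regret $\widetilde O(T^{1/2-1/(2p)})$ at every capacity. That exponent is sharp. Zhang closes with two questions: what happens with general random consumption vectors, and whether few re-solves can suffice.

### 1.2 Main results

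We extend Zhang's two running examples to two resources. Write $V$ for the reward and $A$ for the consumption vector.

*Example 1.* The variables $V,A_1,A_2$ are independent and uniform on $[1,2]$.

*Example 2.* We have $A=\beta(\cos\vartheta,\sin\vartheta)$ and $V=\beta R$. The size $\beta$, ratio $R$ and angle $\vartheta$ are independent and uniform on $[1,2]$, $[1/2,2]$ and $[0,\pi/2]$.

If the angle in Example 2 is restricted to any finite set, Zhang's regret bound is $O((\log T)^2)$. With a continuous angle and capacity $T\,\mathbb E A$, we prove that the optimal regret is asymptotic to a positive constant times $T^{3/10}$. The reason is that the optimal prices now form a quarter disc instead of a polygon.

In general, let $h$ be the support function of the set of optimal prices. Suppose that the fluid value $f$ expands around the capacity rate $\rho$ as
$$f(\rho-\delta z)=f(\rho)-\delta\,h(z)-\delta^{1+1/p}\,\psi(z)+o(\delta^{1+1/p}).$$
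Let $\Sigma$ be the covariance of consumption under the fluid rule, assumed nonsingular. Put $\kappa=\frac12\operatorname{tr}(\Sigma\nabla^2h)$ and $Z\sim N(0,\Sigma)$. Under a rank condition that is automatic for two resources, Theorem 2.4 shows that the optimal regret at capacity $T\rho$ is
$$\left(\frac{\pi\,p^{-p/(p+1)}}{\sin\frac{\pi}{p+1}}\;\mathbb E\Big[\kappa(Z)^{\frac1{p+1}}\,\psi(Z)^{\frac p{p+1}}\Big]+o(1)\right)T^{\frac12-\frac1{2p+2}}.$$
Thus curvature replaces $p$ by $p+1$ in the regret exponent. The upper bound of this order needs no assumption on the covariance or on the shape of the price set, and it uses $O(\log\log T)$ re-solves (Theorem 2.3). With no regularity at all, one re-solve still gives $o(\sqrt T)$ regret (Theorem 2.2).

Example 1 shows the limit of such results. With one resource, its regret is $\widetilde O(T^{1/4})$ at every capacity. With two resources of capacity $\frac32T-T^{5/8}$, no policy improves on the order $\sqrt T$ (Theorem 2.5).

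### 1.3 Overview of the analysis

**Wait until the direction of the overload is known.** Following the fluid rule creates an overload vector $z$ of length about $\sqrt T$. In hindsight, removing it costs about $h(z)$. Removing it in pieces costs more unless the pieces share an optimal price. With $n$ periods left, the final direction is known up to an angle $\sqrt{n/T}$. If the price set is curved, acting then wastes about $n/T$ per unit.

Waiting also has a cost. Removing $\sqrt T$ units in only $n$ periods costs a premium of $(\sqrt T/n)^{1/p}$ per unit. The two costs balance at $n/T=T^{-1/(2p+2)}$.

**Make corrections without adding noise.** A re-solved rule can differ greatly from the original one and bring new fluctuations. We use online vector balancing to carry out each correction with bounded expected error.

**Certify the loss by a martingale price.** Every martingale of prices bounds the reward of all online policies. A martingale that moves tangentially along a curved boundary must drift out of the price set, at a cost governed by $p$. Optimizing its volatility gives the same constant as optimizing the policy's speed.

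### 1.4 Further related work

The single corrective re-solve goes back to Reiman and Wang (2008). Schedules with $O(\log\log T)$ re-solves appear, for finitely many types, in Bumpensanti and Wang (2020) and Li et al. (2024). Our balancing step is the inner product rule of Aru et al. (2018) in whitened coordinates; see also Bansal et al. (2021). Martingale multipliers are classical (Rockafellar and Wets, 1976) and were used for bid prices by Akan and Ata (2009). Only the absolutely continuous part of the curvature enters our constant, as in the floating-body theorem of Schütt and Werner (1990).

Section 2 gives the model and the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists what remains open. The appendices contain two auxiliary proofs and the proofs of the corollaries.

## 2 Model, Assumptions, and Main Results

### 2.1 Model and the delayed re-solving policy

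There are $d$ resources. The requests $(V_t,A_t)\in\mathbb R_+\times\mathbb R_+^d$ are i.i.d. from a known distribution, with Euclidean norm at most $B$. An online policy, possibly randomized, observes request $t$ and chooses $x_t\in\{0,1\}$, subject to $\sum_tA_tx_t\le b$. Define
$$\mathrm{OPT}_T(b)=\max\Big\{\sum_tV_tx_t:\ \sum_tA_tx_t\le b,\ x\in[0,1]^T\Big\}.$$
The regret of a policy is $\mathbb E\,\mathrm{OPT}_T(b)-\mathbb E\sum_tV_tx_t$, and $\mathrm{Reg}^*_T(b)$ is its infimum over policies. Using the binary hindsight optimum would change regret by at most $dB$.

Fix $\rho\in(0,\infty)^d$ with smallest coordinate $\rho_{\min}$, and take $B\ge\rho_{\min}$. Constants $C$ may depend on the distribution and on $\rho$, but not on $T$ or $b$.

Attach an independent uniform variable to each request, so that a randomized acceptance rule is a $\{0,1\}$-valued function of the request. The fluid value is
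$$f(\rho)=\max_x\{\mathbb E[Vx]:\ \mathbb E[Ax]\le\rho\}.$$
Fix an optimal rule $x^*$, called the *base rule*. Put $\bar A=\mathbb E[Ax^*]\le\rho$ and $\Sigma=\operatorname{Cov}(Ax^*)$. The *overload* at time $t$ is
$$Z_t=T\rho-b+\sum_{i\le t}(A_ix_i^*-\bar A).$$
The dual gap, the set of optimal prices, and its support function are
$$\Delta(\lambda)=\rho\cdot\lambda+\mathbb E(V-\lambda\cdot A)^+-f(\rho),\qquad \Lambda=\{\lambda\ge0:\Delta(\lambda)=0\},\qquad h(z)=\max_{\lambda\in\Lambda}\lambda\cdot z .$$
Since $\rho>0$, strong duality holds and $\Lambda$ is nonempty, compact and convex.

Choose $Y>2B/\rho_{\min}$ and let $\mathcal B=[0,Y]^d$. This box contains every optimal fluid price at capacity rates at least $\rho/2$, and every optimal hindsight price when $b\ge T\rho/2$. By the minimax theorem,
$$L(u):=\max_{\lambda\in\mathcal B}\{\lambda\cdot u-\Delta(\lambda)\}=\min_x\big\{f(\rho)-\mathbb E[Vx]+Y\,\|(\mathbb E[Ax]-\rho+u)^+\|_1\big\}.\tag{2.1}$$
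The function $L$ is convex and Lipschitz. For small $u$ it equals $f(\rho)-f(\rho-u)$, whatever the choice of $Y$. We write $r=L-h\ge0$.

A *delayed re-solving policy* has a parameter $\eta\in(0,1/2)$ and divides the horizon into stages $0,1,\dots,K$ of lengths $n_0,\dots,n_K$. Stage 0 follows the base rule. At the start of stage $k\ge1$, the policy chooses an amount $v_k\in\mathbb R^d$ of overload to remove. It solves the minimization in (2.1) at $u=v_k/m_k$, where
$$m_k=(1-\eta)^2n_k .$$
During the stage it chooses between the new rule and the base rule by a sign test, described in Section 3.2.

### 2.2 Growth and curvature

**Assumption 1 (Mass exponent).** There are $p>0$ and $c_0>0$ such that $\Delta(\lambda)\ge c_0\operatorname{dist}(\lambda,\Lambda)^{p+1}$ for all $\lambda\ge0$ near $\Lambda$.

By compactness, the inequality extends to $\mathcal B$ with a smaller constant. As a price leaves $\Lambda$, the slope of $\Delta$ grows by the weighted mass of the requests whose decisions flip. The assumption therefore plays the role of Zhang's active-mass bound. It is also the growth condition of Gao et al. (2025), used here without uniqueness.

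Define the lower and upper *premium coefficients*
$$\psi^-(z)=\liminf_{\delta\downarrow0,\,z'\to z}\frac{r(\delta z')}{\delta^{1+1/p}},\qquad \psi^+(z)=\limsup_{\delta\downarrow0,\,z'\to z}\frac{r(\delta z')}{\delta^{1+1/p}}.$$
By Alexandrov's theorem (see Schneider, 2014), for almost every $z$ there is a positive semidefinite matrix $H(z)$ with
$$h(z+w)=h(z)+\nabla h(z)\cdot w+\tfrac12\,w\cdot H(z)w+o(|w|^2).\tag{2.2}$$
Homogeneity gives $H(z)z=0$. Put $\kappa(z)=\frac12\operatorname{tr}(\Sigma H(z))$.

**Definition 2.1 (Full curvature).** A point $z$ satisfying (2.2) is *fully curved* if there is a set $J$ of resources such that:

1. for all $z'$ near $z$ and all small $\delta>0$, the maximum defining $L(\delta z')$ is attained at a price supported on $J$;
2. $H(z)$ has rank $|J|-1$.

The set $J$ lets us discard slack resources. Every point of rank $d-1$ is fully curved, with $J$ the set of all resources. Hence, when $d=2$, every point with $H(z)\ne0$ is fully curved.

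### 2.3 Main regret bounds

**Theorem 2.2 (Every distribution).** For every bounded distribution, every $\rho>0$ and every $b_T=T\rho+O(\sqrt T)$, a policy with one re-solve has regret $o(\sqrt T)$.

**Theorem 2.3 (Rate).** Under Assumption 1, if $|b-T\rho|\le2T^{(p+2)/(2p+2)}$, a policy with $O(\log\log T)$ re-solves has regret at most
$$C\,\big(\sqrt T+|b-T\rho|\big)\,T^{-1/(2p+2)} .$$

**Theorem 2.4 (Exact asymptotics).** Suppose that Assumption 1 holds, $\Sigma$ is nonsingular, and $b_T=T\rho-\sqrt T\,\bar z+o(\sqrt T)$. Let $Z\sim N(\bar z,\Sigma)$, and put
$$\alpha=\frac1{p+1},\qquad \Gamma_p=\frac{\pi\,p^{-p/(p+1)}}{\sin(\pi\alpha)} .$$
Then
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^*_T(b_T)}{T^{p/(2p+2)}}\le\Gamma_p\,\mathbb E\big[\kappa(Z)^\alpha\,\psi^+(Z)^{1-\alpha}\big]<\infty,\tag{2.3}$$
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*_T(b_T)}{T^{p/(2p+2)}}\ge\Gamma_p\,\mathbb E\big[\kappa(Z)^\alpha\,\psi^-(Z)^{1-\alpha}\,\mathbf 1\{Z\text{ is fully curved}\}\big].\tag{2.4}$$
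The upper bound is achieved with $O(\log\log T)$ re-solves. The two bounds coincide if almost every $z$ with $H(z)\ne0$ is fully curved and has $\psi^-(z)=\psi^+(z)$.

**Theorem 2.5 (No uniformity in capacity).** Fix $p>0$. Let $U_0,U_1,U_2$ be independent, with distribution function $t^{p/3}$ on $[0,1]$. Set $V=1+U_0$, $A=(2-U_1,2-U_2)$ and $\rho=\mathbb EA$. Then Assumption 1 holds with exponent $p$, and
$$\mathrm{Reg}^*_T\big(T\rho-T^{(p+2)/(2p+2)}(1,1)\big)=\Theta(\sqrt T).$$

The case $p=3$ is Example 1. For every $p$, Theorem 2.3 gives $o(\sqrt T)$ regret when $|b-T\rho|=o(T^{(p+2)/(2p+2)})$, and Theorem 2.5 shows that this range cannot be enlarged.

The corollaries below take $d\ge2$ and capacities as in Theorem 2.4.

**Corollary 2.6 (Curvature criterion).** Suppose that $\Sigma$ is nonsingular and $\Delta\asymp\operatorname{dist}(\cdot,\Lambda)^{p+1}$ near $\Lambda$. If $H$ has rank $d-1$ on a set of positive measure, the optimal regret is $\Theta(T^{p/(2p+2)})$. If $H=0$ almost everywhere, it is $o(T^{p/(2p+2)})$. For two resources, these cases are exhaustive.

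**Corollary 2.7 (Independent size, ratio and direction).** Let $A=\beta\Theta$ and $V=\beta R$, with $\beta,R$ as in Example 2. Let $\Theta$ be independent of them and uniform on the nonnegative part of the unit sphere. At $\rho=\mathbb EA$, the optimal regret is asymptotic to a positive constant times $T^{(d+1)/(2d+6)}$.

If instead $d=2$ and $R$ has density proportional to $(R-\frac12)^{p-3/2}$, where $p>1/2$, it is asymptotic to a positive constant times $T^{p/(2p+2)}$.

**Corollary 2.8 (Smooth convex support).** Suppose that $(V,A)$ is supported on a convex body in $(0,\infty)^{d+1}$ whose boundary is $C^2$ with positive curvature. Suppose that its density there is bounded above and below by positive constants. At $\rho=\mathbb EA$, the optimal regret is $\Theta(T^{(d+2)/(2d+8)})$.

### 2.4 Proof roadmap

**Step 1: Hindsight pays the support function.** Lemma 3.1 compares the hindsight value with the base rule. The leading loss is $h(Z_T)$.

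**Step 2: Online pays for each piece.** Proposition 3.3 removes $v_k$ at cost $m_kL(v_k/m_k)$. Sections 3.3 and 3.4 optimize the pieces.

**Step 3: A martingale price matches the cost.** Proposition 4.1 turns any martingale of prices into a lower bound. We apply it to curved price sets and then to the family of Theorem 2.5.

We use one quantitative central limit theorem. For $n$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $B'$, their sum is within quadratic Wasserstein distance $5\sqrt d\,B'(1+\log n)$ of the Gaussian with the same covariance (Zhai, 2018, Theorem 1.1). Let $S_k$ be the increment of $Z_t$ over stage $k$. Using independent randomization, we can therefore generate $G_k\sim N(0,\Sigma)$ from $S_k$ so that
$$\mathbb E|S_k-\sqrt{n_k}\,G_k|\le C\log T.\tag{2.5}$$
Different stages remain independent. The letter $G$ denotes a generic $N(0,\Sigma)$ vector. In all proofs we may take $T$ large, so that $b\ge T\rho/2$.

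## 3 Proof of the Upper Bounds

### 3.1 The hindsight value

For $\lambda\in\mathcal B$, define
$$g_t(\lambda)=(V_t-\lambda\cdot A_t)^+-(V_t-\lambda\cdot A_t)x_t^*+\lambda\cdot(\rho-\bar A).$$
This function is nonnegative, bounded and Lipschitz, and its mean is $\Delta(\lambda)$. By continuity, it almost surely vanishes on all of $\Lambda$.

**Lemma 3.1.** We have
$$\mathrm{OPT}_T(b)=\sum_tV_tx_t^*-\max_{\lambda\in\mathcal B}\Big\{\lambda\cdot Z_T-\sum_tg_t(\lambda)\Big\}\le\sum_tV_tx_t^*-h(Z_T).\tag{3.1}$$
Moreover, $r(u)\le C|u|$ for all $u$, and $r(u)=o(|u|)$ as $u\to0$. Under Assumption 1, $r(u)\le C|u|^{1+1/p}$.

*Proof.* By duality, $\mathrm{OPT}_T(b)=\min_{\lambda\in\mathcal B}\{b\cdot\lambda+\sum_t(V_t-\lambda\cdot A_t)^+\}$. Substituting $g_t$ gives the equality, and restricting to $\Lambda$ gives the inequality.

Let $\lambda_u$ attain the maximum in (2.1). Then
$$0\le r(u)\le|u|\operatorname{dist}(\lambda_u,\Lambda)-\Delta(\lambda_u).$$
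Thus $r(u)$ and $\Delta(\lambda_u)$ are at most $C|u|$. By compactness, $\operatorname{dist}(\lambda_u,\Lambda)\to0$ as $u\to0$. Under Assumption 1, the right side is at most $\max_{s\ge0}(|u|s-s^{p+1}/C)$, which gives the last claim. ∎

### 3.2 Removing a prescribed overload

**Lemma 3.2 (Balancing).** Let $D_1,\dots,D_n$ be i.i.d. vectors in $\mathbb R^{d+1}$ with known law and norm at most $B$. For $\eta\in(0,1/2)$, a randomized online rule can choose $\chi_t\in\{0,1\}$ so that
$$\mathbb E\Big|\sum_t\chi_tD_t-(1-\eta)\,n\,\mathbb ED_1\Big|\le 4(d+1)B/\eta .$$

The rule and the proof are in Appendix A.

**Proposition 3.3 (Implementation).** Fix $\eta$, and let $Y$ be large enough in terms of $\eta$. Suppose that at most $K$ stages follow stage 0, with total length at most $T\rho_{\min}/(2B)$. Suppose that $n_k$ and $v_k$ are determined by the start of stage $k$. Then delayed re-solving has regret at most
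$$\mathbb E\Big[\sum_km_kL(v_k/m_k)-h(Z_T)+C\Big|Z_T-\sum_kv_k\Big|\Big]+C(K+1).\tag{3.2}$$
Here and in the rest of this section, $C$ may depend on $\eta$ and $Y$.

*Proof.* We first define tentative decisions that ignore feasibility. In stage $k$, let $x'$ attain the minimum in (2.1) at $u=v_k/m_k$, and put $e_k=(\mathbb E[Ax']-\rho+u)^+$. Let $I_t$ be independent Bernoulli variables of mean $1-\eta$. Apply Lemma 3.2, conditionally on the past, to
$$D_t=I_t(x_t^*-x_t')(V_t,A_t).$$
The tentative decision is $x_t'$ if $I_t\chi_t=1$, and $x_t^*$ otherwise.

Compare the stage with the base rule. Up to errors of bounded expected size, the reward lost is
$$m_k\big(f(\rho)-\mathbb E[Vx']\big)=m_kL(v_k/m_k)-Ym_k\|e_k\|_1,\tag{3.3}$$
and the consumption saved is
$$m_k(\bar A-\mathbb E[Ax'])\ge v_k-m_ke_k+m_k(\bar A-\rho).$$
The base rule's total consumption minus $b$ is $Z_T+T(\bar A-\rho)$. Let $\xi$ be the positive part of the tentative total consumption minus $b$. Since $\bar A\le\rho$ and $\sum_km_k\le T$,
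$$\mathbb E\|\xi\|_1\le\mathbb E\Big\|Z_T-\sum_kv_k\Big\|_1+\mathbb E\sum_km_k\|e_k\|_1+CK.\tag{3.4}$$

The actual policy follows the tentative decisions until one is infeasible, and rejects everything from then on. Suppose that resource $j$ causes the stop, with $\ell$ later periods remaining. Then $\bar A_j>0$. Otherwise resource $j$ is used only after stage 0, in total amount at most $T\rho_{\min}/2\le b_j$.

The tentative use of resource $j$ in the last $\ell$ periods is at most $\xi_j$. It is also at least $\sum_{t>T-\ell}(1-I_t)A_{tj}x_t^*$, whose terms are i.i.d. with mean $\eta\bar A_j$. Let $\ell_j$ be the largest $\ell$ for which this sum is at most $\eta\bar A_j\ell/2$. Hoeffding's inequality gives $\mathbb E\ell_j\le C$, and at the stop
$$\ell\le\ell_j+2\xi_j/(\eta\bar A_j).$$
Take $Y\ge2B/(\eta\bar A_j)$ for every $j$ with $\bar A_j>0$. The expected reward lost by stopping is then at most $Y\,\mathbb E\|\xi\|_1+C$. Add this to (3.3) and use (3.4). The terms in $e_k$ cancel, and (3.1) gives (3.2). ∎

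*Proof of Theorem 2.2.* Take $K=1$, $n_1=\lceil T^{3/4}\rceil$ and $v_1=Z_{T-n_1}$. Since $h$ is Lipschitz, (3.2) is at most
$$\mathbb E[m_1r(v_1/m_1)]+C\sqrt{n_1}.$$
We have $\mathbb E|v_1|^2=O(T)$, so $v_1/m_1\to0$ in probability. The ratio $r(u)/|u|$ is bounded and tends to zero at the origin. By Cauchy–Schwarz, the first term is $o(\sqrt T)$. ∎

### 3.3 Schedules and the regret rate

From now on Assumption 1 holds. Set
$$\varepsilon=T^{-1/(2p+2)},\qquad\text{so that}\qquad \sqrt T=\varepsilon^{-(p+1)},\qquad \varepsilon\sqrt T=T^{p/(2p+2)}.$$
A *schedule* consists of levels $1=y_0\ge y_1\ge\cdots>0$, tending to zero, and durations $\nu_k>0$. For all large $k$ we require
$$y_k=y_{k-1}^{1+p/5},\qquad \nu_k=\text{const}\cdot y_{k-1}^{1+p/2}.\tag{3.5}$$
Put $a_k=y_{k-1}-y_k$ and
$$N=\sum_k\nu_k\Big(\frac1{y_k}-1\Big),\qquad M=\sum_ka_k^{1+1/p}\,\nu_k^{-1/p}.$$
The tail terms are $O(y_{k-1}^{3p/10})$ and $O(y_{k-1}^{1/2})$, so both sums are finite. *Stretching* a schedule by $\tau$ multiplies every $\nu_k$ by $\tau$. It changes $(N,M)$ to $(\tau N,\tau^{-1/p}M)$.

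Let $K$ be the first index with $y_K\le\varepsilon/\log T$. Then $K=O(\log\log T)$. For $k\le K$, the quantity $T\varepsilon\nu_k$ is at least of order $\varepsilon^{-3p/2}(\log T)^{-1-p/2}$. We can therefore choose integers $n_k=(1+o(1))T\varepsilon\nu_k$, uniformly in $1\le k\le K$.

Each stage removes a fixed fraction of the outstanding overload:
$$W_0=Z_{n_0},\qquad v_k=\frac{a_k}{y_{k-1}}W_{k-1},\qquad W_k=W_{k-1}-v_k+S_k .$$
Solving this recursion gives
$$v_k=a_k\Big(Z_{n_0}+\sum_{1\le j<k}\frac{S_j}{y_j}\Big),\qquad Z_T-\sum_kv_k=W_K=y_K\Big(Z_{n_0}+\sum_{1\le j\le K}\frac{S_j}{y_j}\Big).$$
The coefficients of each $S_j$ in $v_1,\dots,v_K,W_K$ are nonnegative and sum to one. All terms of (3.2) are uniformly Lipschitz in these vectors. By (2.5), replacing every $S_j$ with $\sqrt{n_j}G_j$ therefore changes (3.2) by $O(K\log T)$.

Define
$$z=\frac{T\rho-b+\sqrt{n_0}\,G_0}{\sqrt T},\qquad \sigma_k^2=\sum_{1\le j<k}\frac{n_j}{Ty_j^2},\qquad \sigma^2=\sum_{1\le j\le K}\frac{n_j}T.\tag{3.6}$$
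With expectations over $G$ only, let
$$F_T(z)=\sum_{k\le K}a_k\,\mathbb Eh(z+\sigma_kG)+y_K\,\mathbb Eh(z+\sigma_{K+1}G)-\mathbb Eh(z+\sigma G),$$
$$P_T(z)=\sum_{k\le K}\frac{m_k}{\sqrt T}\;\mathbb E\,r\Big(\frac{a_k\sqrt T}{m_k}(z+\sigma_kG)\Big).$$
The first is the cost of splitting the overload, and the second is the premium for removing it quickly. Proposition 3.3 now gives
$$\frac{\text{regret}}{\sqrt T}\le\mathbb E[F_T(z)+P_T(z)]+Cy_K\big(\mathbb E|z|+\sigma_{K+1}\big)+o(\varepsilon).\tag{3.7}$$

**Lemma 3.4.** Suppose that $n_0\ge T/2$ and $T$ is large. With $C$ independent of the schedule:

1. $F_T\ge0$ and $\mathbb EF_T(z)\le C\varepsilon N$.
2. $P_T(z)\le C\varepsilon M(|z|+\sigma_{K+1})^{1+1/p}$.

For a fixed schedule, $\sigma_{K+1}\to0$, and at every point $z$ satisfying (2.2):

3. $F_T(z)/\varepsilon\to\kappa(z)N$ and $\limsup_TP_T(z)/\varepsilon\le(1-\eta)^{-2/p}\psi^+(z)M$.
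4. $F_T(z)\le C'\varepsilon Q(z)$, where $C'$ may depend on the schedule and
$$Q(z)=\sup_{w\ne0}\frac{h(z+w)-h(z)-\nabla h(z)\cdot w}{|w|^2}<\infty .$$

*Proof.* The Gaussian versions of $v_1,\dots,v_K,W_K$ sum to that of $Z_T$. Subadditivity of $h$ therefore gives $F_T\ge0$.

For any $z_0$, the function $t\mapsto\mathbb Eh(z_0+\sqrt t\,G)$ is nondecreasing by Jensen's inequality. It is Lipschitz on $[1/2,\infty)$, uniformly in $z_0$. Also
$$\sigma_k^2-\sigma^2\le\sum_{1\le j<k}\frac{n_j}T\Big(\frac1{y_j^2}-1\Big).$$
Since $\sum_{j<k\le K}a_k+y_K=y_j$, we obtain
$$\mathbb EF_T(z)\le C\sum_{1\le j\le K}\frac{n_j}T\Big(\frac1{y_j}-y_j\Big)\le C\varepsilon N .$$
This proves part 1. Part 2 follows from Lemma 3.1, because
$$\frac{m_k}{\sqrt T}\Big(\frac{a_k\sqrt T}{m_k}\Big)^{1+1/p}=(1+o(1))\,\varepsilon\,(1-\eta)^{-2/p}a_k^{1+1/p}\nu_k^{-1/p}.\tag{3.8}$$

Now fix the schedule. We have $\nu_j/y_j^2=O(y_{j-1}^{-1+p/10})$, and $y_{j-1}>\varepsilon/\log T$ for $j\le K$. Hence $\sigma_{K+1}\to0$.

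The quantity $Q(z)$ is finite by (2.2) and the Lipschitz property of $h$. Dominated convergence then gives $\mathbb Eh(z+sG)-h(z)=(\kappa(z)+o(1))s^2$ as $s\to0$. This difference also lies in $[0,CQ(z)s^2]$ for every $s$. Together with the identity
$$\sum_{k\le K}a_k\sigma_k^2+y_K\sigma_{K+1}^2=\sum_{1\le j\le K}\frac{n_j}{Ty_j},$$
these facts prove the statements about $F_T$ in parts 3 and 4.

Finally, $a_k\sqrt T/m_k\to0$ for each fixed $k$. The statement about $P_T$ follows from (3.8) and the reverse Fatou lemma in $(k,G)$, with Lemma 3.1 supplying the domination. ∎

*Proof of Theorem 2.3.* Put $\omega=1+|b-T\rho|/\sqrt T\le3/\varepsilon$. Stretch any fixed schedule by $\tau_0\omega$, where the constant $\tau_0$ is small enough for the length condition of Proposition 3.3. Then $\sigma_{K+1}\le C\sqrt\omega$ and $\mathbb E|z|^{1+1/p}\le C\omega^{1+1/p}$. By parts 1 and 2 of Lemma 3.4, the right side of (3.7) is at most
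$$C\varepsilon\omega+C\varepsilon\,\omega^{-1/p}\omega^{1+1/p}\le C\varepsilon\omega .\qquad∎$$

### 3.4 The leading constant

*Proof of (2.3).* By Fatou's lemma and Lemma 3.4, $\mathbb E\kappa(Z)<\infty$. Also $\psi^+(z)\le C|z|^{1+1/p}$. Hölder's inequality shows that the right side of (2.3) is finite.

*Step 1: Choose the shape of the schedule.* Let
$$I=\int_0^1(1/y-1)^\alpha\,dy=\frac{\pi\alpha}{\sin\pi\alpha},$$
and fix $\theta>0$. Let the first levels form a fine grid from 1 down to a small $y_*$, with $\nu_k=a_k(1/y_k-1)^{\alpha-1}$. These stages contribute $\sum_ka_k(1/y_k-1)^\alpha$ to both $N$ and $M$. Below $y_*$, use (3.5) with constant 1. The tail contributions vanish as $y_*\to0$, so we can arrange $N,M\le I+\theta$.

*Step 2: Adapt the speed to the overload.* For $\kappa,\psi\ge0$, elementary calculus gives
$$I\cdot\inf_{\tau>0}\big(\kappa\tau+\psi\tau^{-1/p}\big)=I\,(p+1)\,p^{-p/(p+1)}\kappa^\alpha\psi^{1-\alpha}=\Gamma_p\,\kappa^\alpha\psi^{1-\alpha}.\tag{3.9}$$
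Choose a Borel set $U$ and a finite-valued Borel function $\tau(z)>0$ on $U$ with three properties:

- On $U$, (2.2) holds and $Q$ is bounded.
- On $U$, $\tau(z)$ attains the infimum for $(\kappa(z),\psi^+(z))$ to within $\theta$.
- $\mathbb E[(1+|Z|)^{1+1/p}\,\mathbf 1\{Z\notin U\}]\le\theta^{1+1/p}$.

Such a choice exists. Indeed, allow the first $i$ positive rationals as values of $\tau$ and require $Q\le i$. The resulting sets increase to a set of full measure.

At the end of stage 0, the policy generates $G_0$ and computes $z$ from (3.6). It stretches the schedule by $\tau(z)$ if $z\in U$, and by $\theta$ otherwise. To give these finitely many schedules the same $n_0$, we prepend to each an idle stage with $y_1=1$. This changes neither $N$ nor $M$. The derivation of (3.7) applies with the schedule chosen according to $z$.

*Step 3: Add the costs.* The density of $z$ converges pointwise to that of $Z$, under a common Gaussian envelope. By Lemma 3.4 and the reverse Fatou lemma, the contribution of $U$ to $\mathbb E[F_T+P_T]/\varepsilon$ has limit superior at most
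$$(1-\eta)^{-2/p}(I+\theta)\Big(\mathbb E\inf_\tau\big(\kappa(Z)\tau+\psi^+(Z)\tau^{-1/p}\big)+\theta\Big).$$
On the complement of $U$ a single schedule is used. Its function $F_T$ is nonnegative, so we may integrate it over all $z$. Parts 1 and 2 of Lemma 3.4 bound the limiting contribution of the complement by
$$C\theta+C\theta^{-1/p}\theta^{1+1/p}\le C\theta .$$
The remaining terms of (3.7) are $o(\varepsilon)$. Letting $\theta\to0$ and then $\eta\to0$, and using (3.9), proves (2.3).

If $\theta$ and $\eta$ decrease slowly enough with $T$, the grid has at most $\log\log T$ points. The bound is then achieved with $O(\log\log T)$ re-solves. ∎

## 4 Lower Bounds

### 4.1 Martingale prices

Fix deterministic stages $0,\dots,K$. Put $\eta_T=1/\log T$ and $\widetilde Z=T\rho-b+\sum_k\sqrt{n_k}\,G_k$.

**Proposition 4.1.** Let $\lambda^0,\dots,\lambda^K\in\mathcal B$ be a martingale for the filtration generated by $G_0,\dots,G_K$. Then
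$$\mathrm{Reg}^*_T(b)\ge\mathbb E\Big[\lambda^K\cdot\widetilde Z-(1+\eta_T)\sum_kn_k\Delta(\lambda^k)\Big]-\mathbb E\max_{\lambda\in\mathcal B}\big\{\lambda\cdot\widetilde Z-(1-\eta_T)T\Delta(\lambda)\big\}-C(K+1)(\log T)^2 .$$

*Proof.* Appendix A shows that, for $n\le T$,
$$\mathbb E\sup_{\lambda\in\mathcal B}\Big(\Big|\sum_{t\le n}g_t(\lambda)-n\Delta(\lambda)\Big|-\eta_T\,n\Delta(\lambda)\Big)^+\le C(\log T)^2.\tag{4.1}$$
Take any feasible online policy, and set
$$v_k=\sum_{t\in\text{stage }k}\big[A_t(x_t^*-x_t)+\rho-\bar A\big].$$
Feasibility gives $\sum_kv_k\ge Z_T$. Since $(V_t-\lambda\cdot A_t)x_t\le(V_t-\lambda\cdot A_t)^+$, every sample path satisfies
$$\sum_{t\in\text{stage }k}V_t(x_t^*-x_t)\ge\lambda^k\cdot v_k-\sum_{t\in\text{stage }k}g_t(\lambda^k).$$
The vector $(v_k,G_0,\dots,G_k)$ is independent of the later $G_j$. Hence $\mathbb E[\lambda^k\cdot v_k]=\mathbb E[\lambda^K\cdot v_k]$. Sum over $k$ and use $\lambda^K\ge0$, (4.1) and (2.5). The policy's expected loss relative to the base rule is at least the first expectation in the statement, up to the stated error.

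By (3.1), (4.1) and (2.5), the corresponding hindsight loss is at most the second expectation, up to the same error. Regret is the difference of the two losses. ∎

### 4.2 The matching lower bound

Call $z$ *good* if it is fully curved, has no zero coordinate, and satisfies $\kappa(z)>0$ and $\psi^-(z)>0$. Only good points contribute to (2.4). Let $z_J$ be $z$ with its coordinates outside $J$ set to zero, and let $\gamma_p=p^p/(p+1)^{p+1}$.

The next lemma bounds the dual gap at height $t$ above the osculating paraboloid of $\Lambda$.

**Lemma 4.2.** Let $z$ be good, write $H=H(z)$ and $\psi=\psi^-(z)$, and fix $\theta\in(0,1)$. For all sufficiently small $\zeta\in\mathbb R^d$ and $t\in\mathbb R$, the price
$$\lambda(\zeta,t)=\nabla h(z)+H\zeta+\big(t-\tfrac12\zeta\cdot H\zeta\big)\frac{z_J}{|z_J|^2}$$
belongs to $\mathcal B$ and satisfies
$$\Delta(\lambda(\zeta,t))\le\frac{\gamma_p\,(\bar t^{\,+})^{p+1}}{((1-\theta)\psi)^p},\qquad\text{where }\ \bar t=t+\frac{\theta}{2(1-\theta)}\,\zeta\cdot H\zeta .$$

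*Proof.* Restrict all prices to those supported on $J$. By Definition 2.1, this leaves $L(\delta z')$ unchanged for $z'$ near $z$ and small $\delta$. It also preserves $h(z')=\lim_{\delta\downarrow0}L(\delta z')/\delta$. We may therefore work in $\mathbb R^J$ and write $z=z_J$. There $|J|\ge2$, and $H$ is positive definite on $z^\perp$.

The function $\varphi(u)=h(u)-\nabla h(z)\cdot u$ is nonnegative and sublinear. Its zero set is a convex cone that contains $z$ but, by (2.2), no nearby direction. The cone does not contain $-z$. If it did, $\varphi(z+w)=\varphi(w)$ would be homogeneous of degree one in $w$, contradicting (2.2). Thus the zero set is the ray through $z$.

If $\partial_jh(z)=0$ for some $j\in J$, then $\varphi(-e_j)=0$. This is impossible because $z$ has no zero coordinate. Hence $\nabla h(z)$ is interior to the box in $\mathbb R^J$, which proves $\lambda=\lambda(\zeta,t)\in\mathcal B$.

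Convex conjugacy in (2.1) gives
$$\Delta(\lambda)=\sup_u\big\{(\lambda-\nabla h(z))\cdot u-\varphi(u)-r(u)\big\}.$$
Choose $w_0,\delta_0>0$ such that, for $w\perp z$ with $|w|\le w_0$ and for $\delta\le\delta_0$,
$$\varphi(z+w)\ge\tfrac{1-\theta}2\,w\cdot Hw,\qquad r(\delta(z+w))\ge(1-\theta)\psi\,\delta^{1+1/p}.$$
Outside the cone generated by these points $z+w$, we have $\varphi(u)\ge c|u|$ for some $c>0$. Such $u$ contribute nothing positive when $\zeta$ and $t$ are small.

Inside the cone, $Hz=0$ gives
$$(\lambda-\nabla h(z))\cdot(z+w)-\varphi(z+w)\le t-\tfrac12\zeta\cdot H\zeta+w\cdot H\zeta-\tfrac{1-\theta}2\,w\cdot Hw\le\bar t .$$
By convexity, $r(\delta u)/\delta$ is nondecreasing in $\delta$. So values $\delta>\delta_0$ contribute nothing positive once $\bar t\le(1-\theta)\psi\delta_0^{1/p}$. Therefore
$$\Delta(\lambda)\le\sup_{\delta\ge0}\big\{\delta\bar t-(1-\theta)\psi\,\delta^{1+1/p}\big\},$$
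and this supremum is the stated bound. ∎

*Proof of (2.4).* Fix $K$ and put $\nu=K^{-1/2}$. Give stages $1,\dots,K$ length $\lceil T\varepsilon\nu\rceil$, and define $z$ by (3.6).

*Step 1: Reduce to a gain at each overload.* By Lemma 3.1, the hindsight term in Proposition 4.1 is at most $\mathbb Eh(\widetilde Z)+CT^{1/2-1/(2p)}$. Hence
$$\frac{\mathrm{Reg}_T^*(b_T)}{\varepsilon\sqrt T}\ge\mathbb E\,\mathcal G_T(z)-o(1),$$
where
$$\mathcal G_T(z)=\frac1{\varepsilon\sqrt T}\,\mathbb E\Big[\lambda^K\cdot\widetilde Z-h(\widetilde Z)-(1+\eta_T)\sum_kn_k\Delta(\lambda^k)\,\Big|\,z\Big].$$
We may choose the martingale separately for each $z$. The *default* choice takes $\lambda^K\in\Lambda$ attaining $h(\widetilde Z)$, together with its conditional expectations. It stays in $\Lambda$ and has gain zero.

*Step 2: Move along the curved boundary.* Let $z$ be good, and write $\kappa=\kappa(z)$ and $\psi=\psi^-(z)$. Choose a starting height $s_0\le0$ and volatilities $w_1,\dots,w_K$. Let $\widehat G_j=G_j\mathbf 1\{|G_j|\le\log T\}$, and let $\kappa_T=\frac12\mathbb E[\widehat G_1\cdot H\widehat G_1]$, which tends to $\kappa$. Put
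$$\zeta_k=\sqrt{\varepsilon\nu}\sum_{j=1}^kw_j\widehat G_j,\qquad s_k=s_0+\nu\sum_{j=1}^kw_j^2,\qquad \lambda^k=\lambda(\zeta_k,\varepsilon\kappa_Ts_k).$$
Both $\zeta_k$ and $\frac12\zeta_k\cdot H\zeta_k-\varepsilon\kappa_Ts_k$ are martingales, so $\lambda^k$ is a martingale. For large $T$, Lemma 4.2 applies to all its values. In particular $\Delta(\lambda^0)=0$, since $\zeta_0=0$ and $s_0\le0$.

Odd moments vanish by symmetry. Thus
$$\mathbb E[\lambda^K\cdot\widetilde Z\mid z]/\sqrt T=h(z)+\varepsilon\kappa\Big(s_0+2\nu\sum_kw_k\Big)+o(\varepsilon).$$
As in Lemma 3.4,
$$\mathbb E[h(\widetilde Z)\mid z]/\sqrt T=h(z)+\varepsilon\kappa K\nu+o(\varepsilon).$$
For $k\ge1$, we have $n_k/\sqrt T\sim\nu\varepsilon^{-p}$, and $\zeta_k/\sqrt\varepsilon$ has bounded moments. Apply Lemma 4.2, let $T\to\infty$, and then let $\theta\to0$. With $q(s)=\gamma_p\psi^{-p}(\kappa s^+)^{p+1}$, this gives
$$\liminf_T\mathcal G_T(z)\ge\kappa s_0+\nu\sum_{k=1}^K\big[\kappa(2w_k-1)-q(s_k)\big].\tag{4.2}$$

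Let $\Phi_K(z)$ be the supremum of the right side over $(s_0,w)$. It is nonnegative, as the choice $w_k=1$, $s_0=-K\nu$ shows. Select near-maximizers measurably from the rational parameters. For each $T$, revert to the default martingale wherever $z$ is not good, the new martingale can leave $\mathcal B$, or its gain is negative. The gains are then nonnegative, and the density of $z$ converges to that of $Z$. Fatou's lemma yields
$$\liminf_T\frac{\mathrm{Reg}_T^*(b_T)}{\varepsilon\sqrt T}\ge\mathbb E\big[\Phi_K(Z)\,\mathbf 1\{Z\text{ is good}\}\big].\tag{4.3}$$

*Step 3: Optimize the volatility.* Fix a good $z$ and a level $\bar s>0$. Solve
$$s'=w^2,\qquad w=1+q(s)/\kappa,\qquad s(0)=0,$$
up to the finite time $t_*$ at which $s=\bar s$. Along this solution, $\kappa(2w-1)-q(s)=\kappa w$.

For large $K$, use the grid values of $w$ on the last $\lfloor t_*/\nu\rfloor$ stages. On the $K'$ earlier stages take $w_k=1$, and set $s_0=-K'\nu$. These earlier stages exactly cancel $\kappa s_0$ in (4.2). The remaining terms are Riemann sums, so
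$$\liminf_K\Phi_K(z)\ge\int_0^{t_*}\kappa w\,dt=\kappa\int_0^{\bar s}\frac{ds}{1+\gamma_p(\kappa/\psi)^ps^{p+1}}.$$
Now let $\bar s\to\infty$ and use $\int_0^\infty(1+s^{p+1})^{-1}ds=\pi\alpha/\sin\pi\alpha$. The right side tends to
$$\gamma_p^{-\alpha}\,\frac{\pi\alpha}{\sin\pi\alpha}\,\kappa^\alpha\psi^{1-\alpha}=\Gamma_p\,\kappa^\alpha\psi^{1-\alpha}.$$
Letting $K\to\infty$ in (4.3) and applying Fatou's lemma once more proves (2.4). This completes the proof of Theorem 2.4. ∎

### 4.3 Square-root regret near a corner

In this family, the capacity shortfall forces the rejection of many requests near one corner of the support. The choice of which ones to reject shifts order $\sqrt T$ of consumption between the two resources. The correct shift depends on future arrivals.

*Proof of Theorem 2.5.* The base rule accepts every request, so
$$\Delta(\lambda)=\mathbb E(\lambda\cdot A-V)^+=\mathbb E(t-U_0-\lambda_1U_1-\lambda_2U_2)^+,\qquad t=2(\lambda_1+\lambda_2)-1 .$$
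Thus $\Lambda=\{\lambda\ge0:t\le0\}$. Restricting to the event that every $U_i$ is at most a small multiple of $t$ gives $\Delta\ge(t^+)^{p+1}/C$ on $\mathcal B$. This proves Assumption 1, and Theorem 2.3 gives the upper bound.

For $0\le t\le\min(1,\lambda_1,\lambda_2)$, rescaling the $U_i$ gives the exact formula $\Delta=C_pt^{p+1}(\lambda_1\lambda_2)^{-p/3}$, with $C_p>0$. Use the affine coordinates
$$\lambda=\big(\tfrac14+s+\tfrac{\varepsilon e}4,\ \tfrac14-s+\tfrac{\varepsilon e}4\big),$$
in which $t=\varepsilon e$. Locally uniformly on the strip $|s|<1/4$,
$$\sqrt T\,\Delta(\lambda)\to\Psi(s,e):=C_p\frac{(e^+)^{p+1}}{\phi(s)^p},\qquad \phi(s)=\big(\tfrac1{16}-s^2\big)^{1/3}.$$

Take two stages of lengths $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. Let $\lambda^1$ attain the maximum in the hindsight term of Proposition 4.1, and let $\lambda^0=\mathbb E[\lambda^1\mid G_0]$. Since $\mathbb E\Delta(\lambda^0)\le\mathbb E\Delta(\lambda^1)$, the proposition gives
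$$\frac{\mathrm{Reg}_T^*}{\sqrt T}\ge\Big(\frac12-o(1)\Big)\sqrt T\,\mathbb E\Delta(\lambda^1)-\frac12\sqrt T\,\mathbb E\Delta(\lambda^0)-o(1).\tag{4.4}$$

Here $\widetilde Z/\sqrt T=(1,1)/\varepsilon+G$, where $G=(\sqrt{n_0}G_0+\sqrt{n_1}G_1)/\sqrt T$. Only the law of $(G_0,G_1)$ matters in (4.4), so we hold this pair fixed as $T\to\infty$. Let $D$ be the first coordinate of $(G_0+G_1)/\sqrt2$ minus the second.

Subtract from the hindsight objective its value at $(1/4,1/4)$, and divide by $\sqrt T$. The result is concave and converges locally uniformly on the strip to
$$e/2+sD-\Psi(s,e).$$
For fixed $s$, the best $e$ is a positive multiple of $\phi(s)$, and the value is $C_p'\phi(s)+sD$ with $C_p'>0$. The function $\phi$ is smooth and strictly concave, with infinite slopes at $\pm1/4$. Hence the limit has a unique maximizer $(s^*,e^*)$ in the strip. It has $e^*>0$, and $s^*$ is strictly increasing in $D$. By concavity, the coordinates of $\lambda^1$ converge to $(s^*,e^*)$.

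Comparison with the price $(1/4,1/4)$ also shows that, at $\lambda^1$,
$$e/2+C|G|\ge(1-\eta_T)\sqrt T\,\Delta(\lambda^1)\ge(e^+)^{p+1}/C.$$
Therefore $|e|+\sqrt T\Delta(\lambda^1)\le C(1+|G|)$. Dominated convergence applies to $\lambda^1$ and, by Jensen's inequality, to $\lambda^0$. The right side of (4.4) tends to
$$\tfrac12\,\mathbb E\Big[\Psi(s^*,e^*)-\Psi\big(\mathbb E[(s^*,e^*)\mid G_0]\big)\Big].$$
The map $(e,\phi)\mapsto e^{p+1}/\phi^p$ is convex and strictly decreasing in $\phi$ on the positive quadrant. The function $\phi(s)$ is strictly concave, and $s^*$ is not constant given $G_0$. The limit is therefore positive. ∎

## 5 Concluding remarks

With general consumption vectors, cutoff mass does not by itself determine regret. The shape of the optimal price set matters too. When it is curved, a policy must learn the direction of the overload before acting, and has little time left to correct it. Theorem 2.4 gives the exact cost of this delay.

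Several cases remain open. If $H$ vanishes almost everywhere, we prove only a little-$o$ bound, and Zhang's bound is sharper in the finite-direction model. With three or more resources, curvature that is nonzero but not full can leave a gap between (2.3) and (2.4). Finally, our policy knows the distribution. We do not know whether a learning policy, or Zhang's sample-path marginal policy, attains the same constant.

## Appendix A Auxiliary proofs

*Proof of Lemma 3.2.* Let $\mu=\mathbb ED_1$ and $S=\mathbb E[D_1D_1^\top]$. Work in the range of $S$, which contains $\mu$ and almost surely contains $D_1$. Starting from $e_0=0$, define
$$\chi_t=\mathbf 1\{D_t\cdot S^{-1}e_{t-1}<0\},\qquad e_t=e_{t-1}+\chi_tD_t-(1-\eta)\mu .$$
Condition on the past and put $g=S^{-1}e_{t-1}$. Then
$$\mathbb E[g\cdot(e_t-e_{t-1})]=-\eta\,\mathbb E(g\cdot D_t)^--(1-\eta)\,\mathbb E(g\cdot D_t)^+\le-\eta\,\mathbb E|g\cdot D_t| .$$
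Also $|e_{t-1}|=|\mathbb E[(g\cdot D_t)D_t]|\le B\,\mathbb E|g\cdot D_t|$.

The quadratic form $e\cdot S^{-1}e$ has mean at most $d+1$ at $D_t$, and its value at $\mu$ is at most $d+1$. Its conditional drift along $e_t$ is therefore at most
$$-2\eta|e_{t-1}|/B+4(d+1).$$
Summing over $2n$ steps gives $\sum_{t<2n}\mathbb E|e_t|\le4(d+1)Bn/\eta$.

Now draw $\tau$ uniformly from $\{0,\dots,n-1\}$. Run the rule on $\tau$ simulated vectors and then on the $n$ real ones. The error on the real vectors is $e_{\tau+n}-e_\tau$. Its expected norm is at most $n^{-1}\sum_{t<2n}\mathbb E|e_t|$, as required. ∎

*Proof of (4.1).* Since $0\le g_t(\lambda)\le C$, its variance is at most $C\Delta(\lambda)$. For each $\lambda$ and $y>0$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{t\le n}g_t(\lambda)-n\Delta(\lambda)\Big|>\eta_Tn\Delta(\lambda)+y\Big)\le2e^{-\eta_Ty/C}.$$
Take a union bound over a $1/T$-net of $\mathcal B$ and integrate in $y$. This bounds the expected maximum over the net by $C\eta_T^{-1}\log T$. By the Lipschitz property, passing to all of $\mathcal B$ adds at most $C$. ∎

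## Appendix B Proofs of the corollaries

*Proof of Corollary 2.6.* If $H=0$ almost everywhere, apply (2.3).

Suppose instead that $H(z)$ has rank $d-1$ and $z$ has no zero coordinate. Then $\kappa(z)>0$. The argument about $\varphi$ in Lemma 4.2 shows that $\nabla h(z)$ is interior to $\mathcal B$. As $z'\to z$, any price $\lambda'\in\Lambda$ attaining $h(z')$ tends to $\nabla h(z)$. Testing $\lambda'+sz'/|z'|$ in (2.1) gives, for small $s\ge0$,
$$r(\delta z')\ge\delta|z'|s-Cs^{p+1}.$$
Taking $s$ to be a small multiple of $\delta^{1/p}$ shows that $\psi^-(z)>0$. Theorem 2.4 gives the claim. ∎

In the remaining two proofs the base rule accepts every request. Thus $\Delta(\lambda)=\mathbb E(\lambda\cdot A-V)^+$, and $\Sigma=\operatorname{Cov}(A)$ is nonsingular.

*Proof of Corollary 2.7.* Let $R$ have density proportional to $(R-\frac12)^{\gamma-1}$ on $[1/2,2]$, where $\gamma>0$. Then $\Lambda=\{\lambda\ge0:|\lambda|\le1/2\}$ and $h(z)=|z^+|/2$. Near $\Lambda$, the gap $\Delta(\lambda)$ is a constant multiple of $\mathbb E[((\lambda\cdot\Theta-\frac12)^+)^{\gamma+1}]$.

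Write $|\lambda|=\frac12+s$. A direction at angle $\vartheta$ from $\lambda$ has
$$\lambda\cdot\Theta-\tfrac12=s-\vartheta^2/4+O(s\vartheta^2+\vartheta^4).$$
The relevant spherical cap has radius of order $\sqrt s$, and at least a fixed fraction of it lies in the orthant. Hence $\Delta\asymp s^{p+1}$ with $p=\gamma+(d-1)/2$.

Let $z$ have no zero coordinate, and put $J=\{j:z_j>0\}$. If $|J|\le1$, then $H(z)=0$. Otherwise $H(z)$ has rank $|J|-1$. Since $\Delta$ is nondecreasing in each coordinate, the maximizers of $L(\delta z')$ are supported on $J$. Thus $z$ is fully curved.

These maximizers tend to $z_J/(2|z_J|)$. Near that point in $\mathbb R^J$, rotational symmetry makes $\Delta$ a function of $s$ alone. It equals $(\mu_J+o(1))(s^+)^{p+1}$ for some $\mu_J>0$. Therefore
$$\psi^-(z)=\psi^+(z)=\max_{s\ge0}\big(|z_J|s-\mu_Js^{p+1}\big)>0 .$$
Apply Theorem 2.4 with $\gamma=1$ for the first claim, and with $d=2$ and $\gamma=p-1/2$ for the second. ∎

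*Proof of Corollary 2.8.* Let $\mathcal K$ be the support, and put $m(\lambda)=\max_{(v,a)\in\mathcal K}(\lambda\cdot a-v)$. The curvature assumption makes $m$ a $C^2$ function with positive definite Hessian. We have $\Lambda=\{\lambda\ge0:m(\lambda)\le0\}$. Since $m$ is convex and Lipschitz with $m(0)<0$, it follows that $m^+\asymp\operatorname{dist}(\cdot,\Lambda)$ on $\mathcal B$.

A cap of $\mathcal K$ of small depth $t$ has volume of order $t^{(d+2)/2}$. Hence $\Delta\asymp(m^+)^{p+1}$ near $\Lambda$, with $p=(d+2)/2$.

The surface $\{m=0\}$ meets the open orthant and has positive curvature. Its outer normals there fill an open set of directions, on which $H$ has rank $d-1$. Corollary 2.6 now gives the exponent $p/(2p+2)=(d+2)/(2d+8)$. ∎
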